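# Limits of optimal smoothing in adaptive location estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the smallest loss of efficiency attainable by the kernel-based location estimate of Mammen and Park (1997) and by its full Newton version. The results concern smooth nonnegative kernels with compact support, and deterministic bandwidths and trimming constants in a polynomial range.

For smooth symmetric densities with exponential tails, a single bandwidth that is optimal for the score function already gives a loss of order $n^{-4/7}$, up to a logarithmic factor. The slower rates reported for a single bandwidth come from starting the iteration at the true parameter.

For the Newton version, the exponent $4/7$ can be improved if and only if the density is normal or a power of the hyperbolic secant. With one kernel, the best exponent is $8/11$ for the secant powers. For the normal density it is $4/5$, unless the moments of the kernel satisfy an explicit equation. With two kernels, every exponent below 1 can be reached at the logistic density. For Student errors with $\nu$ degrees of freedom and the median as starting value, the best exponent of both estimates is $4(\nu+2)/(7\nu+18)$.

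*AMS Classification:* 62F35; 62G05; 62G20

*Keywords:* Adaptive estimation; Bandwidth; Hyperbolic secant; Saturation; Second order efficiency

## 1. Introduction

This paper asks how much can be gained by tuning a kernel-based adaptive estimate of location. We observe $X_i=\theta+\varepsilon_i$ $(1\le i\le n)$, where the errors are independent with an unknown symmetric density $f$. Write $\psi=-f'/f$ and $I=\int\psi^2f$. The loss of efficiency of a translation equivariant estimate $T_n$ is
$$\ell(T_n)=nE(T_n-\theta)^2-I^{-1}.$$

The adaptive estimates of Stone (1975) and Bickel (1982) take one Newton step from a preliminary estimate $\bar\theta_n$, using a kernel estimate of $\psi$. Their performance is sensitive to the bandwidth (Hsieh and Manski, 1987). A natural proposal is to choose the bandwidth so that $\psi$ is estimated well (Park, 1993).

Mammen and Park (1997), referred to as MP, used a bandwidth $g$ for $f'$ and a bandwidth $h$ for $f$. They obtained the rate $n^{-4/7}$, up to logarithmic factors, with $g\approx n^{-1/7}$ and $h\approx n^{-1/3}$. They concluded that bandwidths of equal order give at best $n^{-2/5}$, and that the bandwidths which are optimal for $\psi$ give only $n^{-2/7}$.

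Our first result is an expansion of the actual mean squared error, with a data-based starting value, over a range of bandwidths that includes all these choices. It shows that neither of the last two conclusions holds for the estimate that one computes. The choice $h=g\approx n^{-1/7}$ attains the exponent $4/7$. For normal errors and the median as starting value, its loss is about one third smaller than that of the recommended choice.

Our main result determines the best exponent for every density covered by MP. Their estimate omits one term from the derivative in the Newton step. When it is started at the median, its best exponent is always $4/7$. When the omitted term is restored, the answer is as follows.

| Error density | Best exponent | Bandwidths attaining it, up to logarithmic factors |
|---|---|---|
| proportional to $\cosh(x/s)^{-\alpha}$ | $8/11$ | $h=(1+2/\alpha)^{1/2}g\approx n^{-1/11}$ |
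| normal | $4/5$ (larger for special kernels) | $h/g\to1$ at a specified speed, $g\approx n^{-1/15}$ |
| any other | $4/7$ | $h=g\approx n^{-1/7}$ |

So score-optimal bandwidths have the wrong order for exactly two families of densities, and there they are too small. We also find the best rate for Student errors, which MP simulated but excluded from their theory.

Second order terms of the form "squared bias plus variance" are known in related problems. The closest work is that of Linton and Xiao (2001), who expand kernel-based adaptive regression estimates. For a shift in Gaussian white noise, Dalalyan, Golubev and Tsybakov (2006) identify the second order term with the risk of estimating the derivative of the signal, and prove a minimax bound; see also Dalalyan (2007). Gupta, Lee and Price (2023) give finite sample bounds in the present model, in terms of a smoothed Fisher information. To our knowledge the classification above is new. Our lower bounds hold at each fixed density, for the estimates described. They are not minimax bounds over all estimates.

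Section 2 lists the assumptions. Section 3 gives the expansion and Section 4 the best rates. Section 5 treats normal, logistic and Student errors. All proofs are in Section 6.

## 2. Assumptions

**(A.1)** The density $f$ is symmetric and satisfies one of the following conditions.

- **(A.1a)** For some $C$ and all $x$, we have $f(x)\le Ce^{-|x|/C}$ and $|f^{(k)}(x)|\le C(1+|x|)^Cf(x)$ for $1\le k\le5$.
- **(A.1b)** $f$ is the Student density with $\nu>0$ degrees of freedom.

**(A.2)** The kernels $K$ and $L$ are symmetric, compactly supported probability densities of class $C^3$.

**(A.3)** The estimate $\bar\theta_n$ is translation equivariant, and $\limsup E|\sqrt n(\bar\theta_n-\theta)|^p<\infty$ for all $p$. For a centred function $\chi\in L^2(f)$, the difference $\sqrt n(\bar\theta_n-\theta)-n^{-1/2}\sum\chi(\varepsilon_i)$ tends to zero in mean square.

**(A.4)** The bandwidths $g,h$ and the trimming constant $\sigma$ are deterministic. Put $b=\min(g,h)$ and $\Lambda_n=\int f^2(\sigma+f)^{-2}$. For some $\delta>0$ and all large $n$,
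$$\max(g,h,\sigma)\le n^{-\delta},\qquad \min\big(nb^2,\ nb\sigma,\ nbg^2/\Lambda_n\big)\ge n^{\delta}.$$

Condition (A.1a) is the condition of MP. It implies $f>0$, $\Lambda_n\to\infty$ and $\Lambda_n=O(\log n)$. MP take $L=K$, and their trimming constant is $s_n=2\sigma\approx n^{-13/21}$. With this $\sigma$ and under (A.1a), condition (A.4) covers their recommended bandwidths, as well as $h=g\approx n^{-1/5}$ and $h=g\approx n^{-1/7}$.

The sample median satisfies (A.3) with $\chi(x)=\operatorname{sign}(x)/(2f(0))$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$. The projection onto the orthogonal complement of $\psi$ is denoted by $\Pi$. Constants may depend on $f$, the kernels and $\delta$.

## 3. Second order risk of the one-step estimates

Let $K_g(x)=g^{-1}K(x/g)$. For a trial centre $t$ put
$$G_{i,t}(y)=\frac1{2(n-1)}\sum_{j\ne i}\big[K_g(y-X_j+t)+K_g(y+X_j-t)\big].$$
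Define $F_{i,t}$ in the same way with $L_h$ in place of $K_g$. The score estimate is $\hat\psi_{i,t}=-G_{i,t}'/(\sigma+F_{i,t})$. Let
$$\Delta(t)=\frac1n\sum_i\hat\psi_{i,t}(X_i-t),\qquad \hat J(t)=\frac1n\sum_i\hat\psi_{i,t}'(X_i-t),$$
$$\hat I(t)=\frac1n\sum_i\frac{G_{i,t}'F_{i,t}'}{(\sigma+F_{i,t})^2}(X_i-t).$$
The estimate of MP and its Newton version are
$$\hat\theta_n^{\rm MP}=\bar\theta_n+\frac{\Delta(\bar\theta_n)}{\hat I(\bar\theta_n)},\qquad \hat\theta_n^{\rm N}=\bar\theta_n+\frac{\Delta(\bar\theta_n)}{\hat J(\bar\theta_n)}.$$
To ensure finite moments, we replace the step by zero when it is undefined or exceeds 1 in absolute value. The probability of this event is smaller than any power of $1/n$.

Put
$$u_1=\frac{f'''}{f},\quad u_2=\frac{f'f''}{f^2},\quad I_2=\int\frac{(f'')^2}{f},\quad \gamma=\frac{g^2}2\int x^2K,\quad \eta=\frac{h^2}2\int x^2L,$$
$$V_n=\frac{\Lambda_n}{2ng^3}\int(K')^2+\frac1{2nh}\int L^2\int\frac{(f')^2f^2}{(\sigma+f)^4},\qquad \tau_n=\int\frac{\sigma^2\psi^2f}{(\sigma+f)^2}.$$

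**Theorem 1.** *Assume (A.1)–(A.4), and let $R_n=V_n+\tau_n+g^4+h^4$. Then*
$$I^2\ell(\hat\theta_n^{\rm N})=V_n+\tau_n+\|\Pi(\gamma u_1-\eta u_2)\|^2+o(R_n),\tag{3.1}$$
$$I^2\ell(\hat\theta_n^{\rm MP})=V_n+\tau_n+\|\Pi(\gamma u_1-\eta u_2+\eta I_2\chi)\|^2+o(R_n),\tag{3.2}$$
$$E\|\hat\psi_{1,\theta}-\psi\|^2=V_n+\tau_n+\|\gamma u_1-\eta u_2\|^2+o(R_n).\tag{3.3}$$

The term $V_n$ agrees with the variance terms in Theorem 1 of MP. Their expansion also contains $2\eta I_2/I^2$. This term is of order $h^2$, and it is the source of the rates $n^{-2/5}$ and $n^{-2/7}$. It does not occur in (3.2).

The explanation is that $\hat I$ differs from the slope $\hat J$ by about $-\eta I_2$, so that the step is slightly too long. The expansion of MP is for a step started at $\theta$ itself. There the step is the whole error, and lengthening it changes the variance to first order. From an equivariant start, the step leads from $\bar\theta_n$ to an efficient estimate and is asymptotically uncorrelated with the latter. A small change in its length then has only a quadratic effect. MP pass to data-based starting values only for $h\approx n^{-1/3}$, where $h^2$ is too small for the difference to appear.

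Formula (3.2) also shows that, for $h\asymp g$, the preliminary estimate enters the second order risk.

## 4. The best attainable rates

In this section $L=K$. We call $f$ a *secant power* if it is proportional to $\cosh(x/s)^{-\alpha}$ for some $\alpha,s>0$. The hyperbolic secant density has $\alpha=1$ and the logistic density has $\alpha=2$.

For even $k\ge0$ let
$$\mu_k=\int x^kK,\qquad a_k=\frac{\mu_{k+2}}{(k+1)\mu_k}.$$
Put $q=4$ if $f$ is a secant power, and $q=2$ if $f$ is neither a secant power nor normal. If $f$ is normal, put
$$q=\begin{cases}6&\text{if } a_0-2a_2+a_4\ne0,\\ 8&\text{if } a_0-2a_2+a_4=0\text{ and }a_2\ne a_0,\\ 2+\min\{k:a_k\ne a_0\}&\text{if } a_0=a_2=a_4.\end{cases}$$
Since $K$ has compact support, $a_k\to0$, so $q$ is finite. Kernels proportional to $(1-x^2)_+^j$ have $a_k=1/(k+2j+3)$ and hence $q=6$.

**Theorem 2.** *Assume (A.1a), (A.2) with $L=K$, and (A.3).*

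*(i) For every choice of $g,h,\sigma$ satisfying (A.4),*
$$\liminf_{n\to\infty}\ (n/\Lambda_n)^{2q/(2q+3)}\,\ell(\hat\theta_n^{\rm N})>0.$$
*For some such choice, $\ell(\hat\theta_n^{\rm N})=O\big((\Lambda_n/n)^{2q/(2q+3)}\big)$. If $q=2$, this can be achieved with $h=g$.*

*(ii) If $\bar\theta_n$ is the sample median, the same statements hold for $\hat\theta_n^{\rm MP}$, with $q=2$ for every $f$.*

Under (A.4), $\Lambda_n\asymp\log n$ for secant powers and $\Lambda_n\asymp(\log n)^{1/2}$ for normal densities. The best loss of $\hat\theta_n^{\rm N}$ is therefore of exact order $(\log n/n)^{8/11}$ in the first case. In the second case, with $q=6$, it is of exact order $n^{-4/5}(\log n)^{2/5}$. For all other densities $n^{4/7}\ell(\hat\theta_n^{\rm N})\to\infty$.

We can now say exactly when tuning for the score function is adequate.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\sigma=n^{-13/21}$ and consider bandwidths satisfying (A.4). The smallest order of $E\|\hat\psi_{1,\theta}-\psi\|^2$ is $(\Lambda_n/n)^{4/7}$. Any bandwidths attaining this order have the following properties.*

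*(i) They give both location estimates a loss $O((\Lambda_n/n)^{4/7})$.*

*(ii) They are rate optimal for $\hat\theta_n^{\rm MP}$ started at the median.*

*(iii) They are rate optimal for $\hat\theta_n^{\rm N}$ if and only if $f$ is neither normal nor a secant power.*

## 5. Examples

**Normal errors.** Let $f$ be standard normal, let $\bar\theta_n$ be the median, and take $L=K$ and $\sigma=n^{-13/21}$. Suppose that $g\asymp(\Lambda_n/n)^{1/7}$, $h\ge n^{-1/3}$ and $h^2/g^2\to\lambda\in[0,\infty)$. In terms of Hermite polynomials, $\Pi u_1=\Pi u_2=-He_3$. Also $I_2=2$, $\langle He_3,\chi\rangle=-1$ and $\|\Pi\chi\|^2=\pi/2-1$. The squared norm in (3.2) is therefore asymptotic to $Q(\lambda)g^4$, where
$$Q(\lambda)=\tfrac14\mu_2^2\big[6-8\lambda+(2\pi-2)\lambda^2\big].$$
Minimizing over $g$ gives
$$\ell(\hat\theta_n^{\rm MP})\sim7\Big(\frac{Q(\lambda)}3\Big)^{3/7}\Big(\frac{\Lambda_n}{8n}\int(K')^2\Big)^{4/7}.$$
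The recommendation of MP has $\lambda=0$. A common bandwidth has $\lambda=1$, and it multiplies the loss by $((\pi-2)/3)^{3/7}\approx0.66$.

**Logistic errors.** It is well known that smoothing a normal density with a normal kernel only rescales its score. The logistic density has a similar property with two different kernels. Let $f$ be standard logistic, and let $K^\circ$ be the triangular and $L^\circ$ the uniform density on $[-1,1]$. Then, for all $h>0$,
$$-\frac{(K_h^\circ*f)'}{L_h^\circ*f}=\frac{\tanh(h/2)}{h/2}\,\psi.\tag{5.1}$$
This identity shows that the restriction $L=K$ in Theorem 2 matters.

**Theorem 3.** *Assume (A.3), let $f$ be logistic or normal, and let $\epsilon>0$. There are kernels satisfying (A.2), and $h=g$ and $\sigma$ satisfying (A.4), such that $\ell(\hat\theta_n^{\rm N})=O(n^{-1+\epsilon})$. In the normal case one can take $L=K$.*

**Student errors.** With polynomial tails, the trimming constant affects the exponent.

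**Theorem 4.** *Assume (A.1b) and (A.2), and let $\bar\theta_n$ be the sample median. For every choice satisfying (A.4), the loss of each of the two estimates is at least $c\,n^{-4(\nu+2)/(7\nu+18)}$ for some $c>0$ and all large $n$. This order is attained by a choice with $h=g$.*

For the Cauchy and $t(3)$ errors simulated by MP, these rates are $n^{-12/25}$ and $n^{-20/39}$.

## 6. Proofs

We take $\theta=0$ and put
$$m=\max(g,h),\qquad \kappa=n^{-\delta/2},\qquad v=V_n^{1/2},$$
$$\bar G=K_g*f,\qquad \bar F=L_h*f,\qquad w=\sigma+\bar F,\qquad \psi_n=-\bar G'/w.$$
Note that $\sigma\ge1/n$ by (A.4).

A sequence is called *negligible* if it is $O(n^{-N})$ for every $N$. Let $|Z|_p=(E|Z|^p)^{1/p}$. We write $Z\prec a$, or $Z=O_\prec(a)$, if for all $p\ge1$ and $\epsilon>0$ we have $|Z|_p\le n^\epsilon a$ for large $n$, uniformly in all indices and arguments. Such bounds can be multiplied, by Hölder's inequality, and integrated, by Minkowski's inequality.

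By (A.3) there is a sequence $t_n=n^{-1/2+o(1)}$ for which $P(|\bar\theta_n|>t_n)$ is negligible. Throughout, $|t|\le t_n$, so that $|t|/b\prec\kappa$.

Under (A.1a) put $D=[-\log^2n,\log^2n]$ and $\omega=1$. Under (A.1b) put $D=\mathbb R$ and $\omega(x)=(1+|x|)^{-1}$. Uniformly for $x\in D$ and $|z|\le Cn^{-\delta}$,
$$f(x+z)/f(x)\to1,\qquad f^{(k)}(x+z)\prec\omega(x)f(x)\quad(1\le k\le5).\tag{6.1}$$
Outside $D$, the functions $f^{(k)}(x+z)$, $0\le k\le5$, multiplied by any power of $x$, are negligible in supremum norm and in $L^1$. We omit the corresponding parts of integrals without comment. It follows that, uniformly on $\mathbb R$,
$$\frac{w}{\sigma+f}\to1,\qquad \bar F^{(k)},\bar G^{(k)}\prec\omega w\quad(1\le k\le5),\qquad \psi_n,\psi_n',\psi_n''\prec\omega.\tag{6.2}$$

**Lemma 1.** *We have $\int f/w\prec\Lambda_n$, $\int\omega f/w\prec1$ and $\tau_n\prec\sigma$. Moreover, $\sigma^2\le n^{-c}\tau_n$ for some $c>0$ and large $n$. Under (A.1b), $\Lambda_n\asymp x_n$ and $\tau_n\asymp x_n^{-\nu-2}$, where $x_n=\sigma^{-1/(\nu+1)}$.*

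**Proof.** Under (A.1b), split each integral at $|x|=x_n$, and use $f\asymp|x|^{-\nu-1}$ and $|\psi|\asymp|x|^{-1}$ for $|x|\ge1$.

Under (A.1a), the upper bounds follow from (6.1), since $D$ has length $\prec1$. For the lower bound, $D$ contains an interval on which $\sigma\le f\le2\sigma$ and $\int\psi=\log2$. The Cauchy–Schwarz inequality on this interval gives $\tau_n\ge c\sigma/\log^2n$. □

Define
$$M(x)=\big[(ng^3)^{-1/2}+\omega(x)(nh)^{-1/2}\big]w(x)^{-1/2}.$$
Since $V_n\ge c\Lambda_n/(ng^3)+c/(nh)$, Lemma 1 and (A.4) give
$$\|M\|\prec v,\qquad \sup M\prec\sqrt n\,v,\qquad v\prec\kappa,\qquad n^{-1/2}\prec\kappa v.\tag{6.3}$$

We next bound the kernel estimates. Let $d(x)=(n-1)^{-1}\sum_{j\ne i}K_g(x-X_j)-\bar G(x)$. As $ngw\ge1$, Bernstein's inequality gives $d^{(k)}\prec(w/(ng^{2k+1}))^{1/2}$ for $k\le2$. Moreover,
$$G_{i,t}(y)=\tfrac12[d(t+y)+d(t-y)]+\tfrac12[\bar G(y+t)+\bar G(y-t)].$$
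The last term and its first two derivatives differ from those of $\bar G$ by $O_\prec(w/n)$. The same argument applies to $F_{i,t}$. Hence, for $k\le2$,
$$(G_{i,t}-\bar G)^{(k)}\prec\Big(\frac w{ng^{2k+1}}\Big)^{1/2},\qquad (F_{i,t}-\bar F)^{(k)}\prec\Big(\frac w{nh^{2k+1}}\Big)^{1/2}.\tag{6.4}$$
For $k\le1$, the value of either left-hand side at $x-t$ differs from its value at $x$ with $t=0$ by $O_\prec(\kappa)$ times the stated bound. To see this, integrate $d^{(k+1)}$ over an interval of length $2|t|$.

Put
$$r_{i,t}=\frac{F_{i,t}-\bar F}w,\qquad e_{i,t}^\circ=-\frac{(G_{i,t}-\bar G)'+\psi_n(F_{i,t}-\bar F)}w.$$
Then
$$e_{i,t}:=\hat\psi_{i,t}-\psi_n=\frac{e_{i,t}^\circ}{1+r_{i,t}},$$
and both $e_{i,t}$ and $e^\circ_{i,t}$ are odd functions. By (6.4), $r_{i,t}\prec(nhw)^{-1/2}\le\kappa$. Also $(1+r_{i,t})^{-1}\prec1$, because this quantity is always at most $w/\sigma\le Cn$ and exceeds 2 with negligible probability. Therefore
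$$e_{i,t}\prec M,\qquad e_{i,t}'\prec M/b,\qquad e_{i,t}-e_{i,t}^\circ\prec\kappa M,\tag{6.5}$$
$$e_{i,t}(x-t)-e_{i,0}^\circ(x)\prec\kappa M(x).\tag{6.6}$$

The next lemma handles all the random denominators. In it, $H_i(x)$ is a polynomial of bounded degree in $(1+r_{i,t}(x-t))^{-1}$ and in a bounded number of averages $(n-1)^{-1}\sum_{j\ne i}k(x,X_j)$. The coefficients may depend on $x$. The coefficients and the functions $k$ are deterministic, do not depend on $i$, and are bounded by a power of $n$.

**Lemma 2.** *If $H_i\prec A_nM$ with $A_n\ge1/n$, then*
$$\frac1n\sum_i\Big[H_i(X_i)-\int H_if\Big]\prec A_nv\,n^{-1/2}.$$

**Proof.** Replace $(1+r)^{-1}$ by $\sum_{k<N}(-r)^k$. For a large fixed $N$ this changes $H_i(x)$ by $O_\prec(n^{-3})$, uniformly in $x$. The same holds at $x=X_i$, since $X_i$ is independent of $H_i$. We may thus assume that $H_i$ is a polynomial of a fixed degree $l$ in the averages alone, with $H_i\prec A_nM+n^{-3}$. Then
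$$H_i(x)-\int H_if=\sum\varphi(x;X_{j_1},\dots,X_{j_l}),$$
where the sum is over distinct indices different from $i$, and $\varphi$ is symmetric in its last $l$ arguments.

We use the decoupling inequality of de la Peña (1992); see de la Peña and Giné (1999, Theorem 3.1.1). It concerns a sum $\sum\varphi_{j_1\dots j_k}(X_{j_1},\dots,X_{j_k})$ over distinct indices. The $L^p$ norm of this sum is at most $C_k$ times that of the sum whose $k$ arguments come from $k$ independent copies of the sample. The reverse inequality holds, with another constant, if the summands are invariant under simultaneous permutation of indices and arguments.

Decouple all $l+1$ arguments. Then condition on the copy $(X_i')$ used in the first argument, and apply the reverse inequality to the other $l$ arguments. This gives
$$\Big|\sum_i\Big[H_i(X_i)-\int H_if\Big]\Big|_p\le C\,\Big|\sum_i\Big[H_i(X_i')-\int H_if\Big]\Big|_p.$$
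Given $X_1,\dots,X_n$, the summands on the right are independent and centred. For $p\ge2$, the inequalities of Rosenthal and Minkowski bound the right-hand side by
$$C_pn^\epsilon\big[\sqrt n\,(A_n\|M\|+n^{-3})+n^{1/p}(A_n\sup M+n^{-3})\big].$$
Since $p$ can be arbitrarily large, the lemma follows from (6.3). □

Now put
$$S_n=\frac1n\sum_i\psi_n(X_i),\qquad U_n=\frac1n\sum_ie_{i,0}^\circ(X_i),$$
$$J_n=\int\psi_n'f=\langle\psi_n,\psi\rangle,\qquad I_n=J_n+\int\bar G''f/w.$$

**Lemma 3.** *With suprema over $|t|\le t_n$,*
$$\sup|\Delta(t)-S_n-U_n+tJ_n|\prec\kappa v\,n^{-1/2},$$
$$\sup|\hat J(t)-J_n|+\sup|\hat I(t)-I_n|\prec\kappa v.$$

**Proof.** All these functions of $t$ have Lipschitz constants bounded by a power of $n$. Taking a maximum over a grid of $n^C$ points costs a factor $n^{C/p}$ in $L^p$. It is therefore enough to treat a fixed $t$. We drop the indices $i,t$.

Let $k\le2$, and let $\phi$ be deterministic with $\phi,\dots,\phi^{(k)}\prec1$. Then
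$$\int(G-\bar G)^{(k)}\phi\prec n^{-1/2},\qquad \int(F-\bar F)^{(k)}\phi\prec n^{-1/2}.\tag{6.7}$$
Indeed, after integration by parts, each integral is an average of independent variables bounded by $2\sup|\phi^{(k)}|$, with mean $O_\prec(t^2)$.

By (6.7), $\int e^\circ f'\prec n^{-1/2}$. By (6.5), $\int(e-e^\circ)f'\prec\kappa\|M\|$. Hence $\int ef'\prec\kappa v$. Since $e$ is odd, Taylor expansion and (6.1) yield
$$\int e(y)f(y+t)\,dy=t\int ef'+O_\prec(v/n)\prec\kappa v\,n^{-1/2},\tag{6.8}$$
$$\int e'(y)f(y+t)\,dy=-\int e(y)f'(y+t)\,dy\prec\kappa v.\tag{6.9}$$

By (6.2), $n^{-1}\sum\psi_n(X_i-t)=S_n-tJ_n+O_\prec(1/n)$. Apply Lemma 2 to the left-hand side of (6.6), and use (6.8) and $\int e_{i,0}^\circ f=0$. This proves the claim for $\Delta$.

Similarly, $n^{-1}\sum\psi_n'(X_i-t)=J_n+O_\prec(n^{-1/2})$. Apply Lemma 2 to $e'(x-t)$ with $A_n=1/b$, and use (6.9). This proves the claim for $\hat J$.

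Finally, $\hat I(t)-\hat J(t)$ is the average of $G''/(\sigma+F)$ at the points $X_i-t$. We have
$$\frac{G''}{\sigma+F}=\frac{\bar G''}w+\frac z{1+r},\qquad z=\frac{(G-\bar G)''-\bar G''r}w\prec\frac Mg.$$
The average of the first term is $I_n-J_n+O_\prec(n^{-1/2})$. By Lemma 2, the second term can be replaced by its integral against $f(\cdot+t)$, with error $O_\prec(\kappa v)$. The integral of $z$ is $O_\prec(n^{-1/2})$ by (6.7). The integral of the remaining part, $-zr/(1+r)$, is
$$\prec\frac{\int f/w}{(ng^5)^{1/2}(nh)^{1/2}}+\frac{\int\omega f/w}{nh}\prec\Big(\frac{\Lambda_n}{ng^3}\Big)^{1/2}\Big(\frac{\Lambda_n}{nhg^2}\Big)^{1/2}+\frac1{nh}\prec\kappa v.\qquad\square$$

**Lemma 4.** *$U_n$ is orthogonal to every square integrable function of a single observation, and $nEU_n^2=E\|e_{1,0}^\circ\|^2\sim V_n$.*

**Proof.** Let $Q_x=K_g'+\psi_n(x)L_h$. Then $e_{i,0}^\circ(x)=(n-1)^{-1}\sum_{j\ne i}k(x,X_j)$, where
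$$k(x,y)=-\frac{Q_x(x-y)+Q_x(x+y)+2\sigma\psi_n(x)}{2w(x)}.$$
This function is odd in $x$, even in $y$, and centred in $y$. So $U_n$ is a degenerate $U$-statistic, and $Ek(X_1,X_2)k(X_2,X_1)=0$. Both expectations in the lemma thus equal $Ek(X_1,X_2)^2/(n-1)$.

For $|x|>Cm$ the two $Q$ terms have disjoint supports in $y$. For such $x\in D$, (6.1) gives
$$Ek(x,X_2)^2=(1+o(1))\frac{f(x)}{2w(x)^2}\int Q_x^2-\frac{\sigma^2\psi_n(x)^2}{w(x)^2}.$$
Since $K'$ is odd and $L$ is even,
$$\int Q_x^2=g^{-3}\int(K')^2+\psi_n(x)^2h^{-1}\int L^2.$$
Now integrate against $f$. The subtracted term contributes $O_\prec(1)$, and the set $|x|\le Cm$ contributes $O(m(g^{-3}+h^{-1}))$. Both are $o(nV_n)$. The result follows from (6.2), Lemma 1 and $\psi_n+f'/(\sigma+f)\prec m^2\omega$. □

The next lemma separates the effects of smoothing and trimming. Let $\zeta_n=\sigma\psi/(\sigma+f)$, so that $\|\zeta_n\|^2=\tau_n$.

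**Lemma 5.** *Suppose that $-\bar G'/\bar F=c_n\psi+\beta_n$ on $D$, where $c_n\to1$ and $\beta_n\prec\rho_n\omega$. Put $\beta_n=0$ outside $D$. Then*
$$\|\psi_n-c_n\psi-\beta_n+\zeta_n\|=o(\rho_n+\tau_n^{1/2}),\qquad \langle\zeta_n,\beta_n\rangle=o(\rho_n\tau_n^{1/2}),$$
*and $\zeta_n/\tau_n^{1/2}\to0$ weakly in $L^2(f)$. In particular,*
$$\|\Pi\psi_n\|^2=\|\Pi\beta_n\|^2+\tau_n+o(\rho_n^2+\tau_n).$$

**Proof.** On $D$ we have $\psi_n=(c_n\psi+\beta_n)(1-\sigma/w)$, and $c_n\psi\sigma/w=(1+o(1))\zeta_n$ uniformly. By Lemma 1,
$$\|\beta_n\sigma/w\|^2\prec\sigma\rho_n^2,\qquad \langle\zeta_n,\beta_n\rangle\prec\sigma\rho_n\le n^{-c/2}\rho_n\tau_n^{1/2}.$$
This gives the first two statements. The unit vectors $\zeta_n/\tau_n^{1/2}$ tend to zero uniformly on compact sets, and hence weakly. The last formula follows by expanding the square. □

**Proof of Theorem 1.** We use a classical identity from the theory of Pitman estimates (cf. Port and Stone, 1974). Let $T_n$ be equivariant and square integrable. Given the differences $X_i-X_1$, the density of $T_n$ has score $\sum\psi(X_i)$. Integration by parts gives $E[T_n\sum\psi(X_i)]=1$. Consequently
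$$\ell(T_n)=nE\Big(T_n-\frac1{nI}\sum\psi(X_i)\Big)^2.\tag{6.10}$$
Taking $T_n=\bar\theta_n$ also shows that $\langle\chi,\psi\rangle=1$.

By Taylor expansion and (6.1), on $D$,
$$-\bar G'/\bar F=\psi-\gamma u_1+\eta u_2+O_\prec(m^4\omega).$$
Lemma 5 with $\rho_n=m^2$ gives
$$\psi_n=\psi-\gamma u_1+\eta u_2-\zeta_n+o(m^2+\tau_n^{1/2})\quad\text{in }L^2(f).\tag{6.11}$$
Since $\int\bar G''=0$, we also have
$$I_n-J_n=\int\frac{\bar G''(f-\bar F-\sigma)}w=-\eta I_2+o(m^2)+O_\prec(\sigma).\tag{6.12}$$
The last term is $o(\tau_n^{1/2})$ by Lemma 1. In particular, $I_n$ and $J_n$ tend to $I$.

Lemma 2 gives $U_n\prec vn^{-1/2}$, and so $\sup|\Delta(t)|\prec n^{-1/2}$. Outside an event of negligible probability, $|\bar\theta_n|\le t_n$, both denominators exceed $I/2$, and neither step is replaced by zero. The exceptional event has a negligible effect on moments, because both estimates are bounded by $|\bar\theta_n|+1$. Lemma 3 therefore yields
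$$\hat\theta_n^{\rm N}=\frac{S_n+U_n}{J_n}+O_\prec(\kappa vn^{-1/2}),$$
$$\hat\theta_n^{\rm MP}=\frac{S_n+U_n+(I_n-J_n)\bar\theta_n}{I_n}+O_\prec(\kappa vn^{-1/2}).$$

The functions $\psi_n/J_n$ and $(\psi_n+(I_n-J_n)\chi)/I_n$ both have inner product 1 with $\psi$. Subtracting $\psi/I$ from them is thus the same as applying $\Pi$. By (6.10), Lemma 4 and (A.3),
$$I^2\ell(\hat\theta_n^{\rm N})=(1+o(1))\big(V_n+\|\Pi\psi_n\|^2\big),\tag{6.13}$$
$$I^2\ell(\hat\theta_n^{\rm MP})=(1+o(1))\big(V_n+\|\Pi(\psi_n+(I_n-J_n)\chi)\|^2\big)+o\big((I_n-J_n)^2\big).$$
Since $Ee_{1,0}^\circ(x)=0$, Lemma 4 and (6.5) also give
$$E\|\hat\psi_{1,0}-\psi\|^2=(1+o(1))\big(V_n+\|\psi_n-\psi\|^2\big).$$
Insert (6.11) and (6.12) into these three formulas. The cross terms involving $\zeta_n$ are $o(R_n)$, by the weak convergence in Lemma 5. □

The next lemma finds the densities for which the leading bias term can vanish. Its proof leads to the classical solitary wave equation $f''=Af+Bf^\lambda$.

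**Lemma 6.** *Assume (A.1). Suppose that $\gamma u_1-\eta u_2=c\psi$, where $c$ is real and $\gamma,\eta\ge0$ are not both zero. Then $c\ne0$ and $\eta\ge\gamma>0$, and $f$ is normal or a secant power.*

**Proof.** Suppose first that $\gamma=0$. Then $\eta(f')^2-cf^2$ is constant, and the constant is zero because the function vanishes at infinity. At $x=0$ this gives $c=0$. Thus $f'\equiv0$, which is impossible.

We may therefore take $\gamma=1$ and $\eta=\lambda\ge0$. The equation becomes
$$(f^{-\lambda}f'')'=-cf^{-\lambda}f'.\tag{6.14}$$
Note that $f''$ changes sign, because $\int f''=0$. This excludes $c=0$. It also excludes (A.1b), since there $f'''/f'$ and $f''/f$ vanish at infinity, which forces $c=0$.

If $\lambda\ne1$, integration of (6.14) gives $f''=Af+Bf^\lambda$ with constants $A,B$.

For $\lambda<1$, the function $f^{\lambda-1}$ grows at least exponentially, while $f''/f$ grows at most polynomially. So $B=0$, and $f''$ does not change sign. This is a contradiction.

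For $\lambda>1$, multiply by $f'$ and integrate from infinity to get
$$(f')^2=Af^2+\frac{2B}{\lambda+1}f^{\lambda+1}.$$
Put $\alpha=2/(\lambda-1)$ and $y=f^{-1/\alpha}$. The formulas for $f''$ and $(f')^2$ give $y''=Ay/\alpha^2$. As $y$ is even and tends to infinity, $y=y(0)\cosh(x/s)$ for some $s>0$. So $f$ is a secant power.

For $\lambda=1$, the same two integrations give $f''/f=B-c\log f$ and $(f'/f)^2=B+c/2-c\log f$. Hence $(\log f)''=-c/2$, and $f$ is normal. □

**Lemma 7.** *Let $L=K$, and let $f$ be normal or a secant power. Then the hypothesis of Lemma 5 holds with*
$$\|\Pi\beta_n\|\asymp\rho_n\ge cm^q.$$
*There is a function $g(h)\asymp h$ such that $\rho_n=O(h^q)$ when $g=g(h)$.*

**Proof.** The statement concerns only $\bar G'/\bar F$, so we may rescale $f$ together with the bandwidths. All sums below are over even $k$.

*Secant powers.* Let $f\propto(\cosh x)^{-\alpha}$ and $T=\tanh x$, so that $\psi=\alpha T$. We have
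$$f(x+y)/f(x)=(\cosh y)^{-\alpha}(1+T\tanh y)^{-\alpha}.$$
Put $B_k=\alpha(\alpha+1)\cdots(\alpha+k-1)/k!$, with $B_0=1$. The binomial series gives
$$\frac{\bar F}f=\sum_kB_kN_k(h)T^k,\qquad N_k(h)=\int K_h(y)\frac{(\tanh y)^k}{(\cosh y)^\alpha}\,dy=\mu_kh^k+O(h^{k+2}).$$
The same formula holds for $\bar G$ with $g$ in place of $h$. Since $(fT^k)'=f[kT^{k-1}-(\alpha+k)T^{k+1}]$,
$$-\frac{\bar G'}f=\alpha\sum_kB_k\tilde N_k(g)T^{k+1},\qquad \tilde N_k(g)=\Big(1+\frac k\alpha\Big)\mu_kg^k+O(g^{k+2}).$$
In both series the terms with $k\ge6$ sum to $O(m^6)$, uniformly in $x$.

Take $c_n=\tilde N_0(g)/N_0(h)=1+O(m^2)$. Then, on $D$,
$$\beta_n=\frac f{\bar F}\big[\alpha B_2d_2T^3+\alpha B_4d_4T^5+O(m^6)\big],$$
where
$$d_k=\tilde N_k(g)-c_nN_k(h)=\mu_k\big[(1+k/\alpha)g^k-h^k\big]+O(m^{k+2}).$$
Put $\rho_n=|d_2|+|d_4|$. Because $(1+2/\alpha)^2\ne1+4/\alpha$, the brackets for $k=2$ and $k=4$ have no common zero except $g=h=0$. By homogeneity, $|d_2|/m^2+|d_4|/m^4\ge c$ for large $n$. Hence $\rho_n\ge cm^4$. If $h^2=(1+2/\alpha)g^2$, then $\rho_n=O(h^4)$.

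Finally, $T,T^3,T^5$ are linearly independent and $f/\bar F\to1$ uniformly. Thus $\|\Pi\beta_n\|\asymp\rho_n$.

*The normal density.* Let $f$ be standard normal. Taylor expansion gives
$$\frac{\bar F}f=\sum_k\frac{\mu_kh^k}{k!}He_k,\qquad -\frac{\bar G'}f=\sum_k\frac{\mu_kg^k}{k!}He_{k+1}.$$
On $D$, the remainder after the term of index $k$ is $O_\prec(m^{k+2})$. Take $c_n=1/(1+a_0h^2)$ and use $xHe_k=He_{k+1}+kHe_{k-1}$. Then, on $D$,
$$\beta_n=\frac f{\bar F}\Big[\sum_{2\le k\le q}\frac{d_k}{k!}He_{k+1}+O_\prec(m^{q+2})\Big],\qquad d_k=\mu_k\Big[g^k-h^k\frac{1+a_kh^2}{1+a_0h^2}\Big].$$
Put $\rho_n=\sum_{2\le k\le q}|d_k|$.

The coefficient $d_2$ vanishes when $g=g_*$, where
$$g_*^2=h^2\,\frac{1+a_2h^2}{1+a_0h^2}.$$
Write $d_k^*$ for the coefficients at $g=g_*$. Then $d_k^*=O(h^{k+2})$, and
$$d_4^*=\mu_4h^6\,\frac{(2a_2-a_0-a_4)+(a_2^2-a_0a_4)h^2}{(1+a_0h^2)^2}.$$
Consider the three cases in the definition of $q$.

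- In the first case, $|d_4^*|\asymp h^6$.
- In the second case, $a_2^2-a_0a_4=(a_2-a_0)^2>0$, so $|d_4^*|\asymp h^8$.
- In the third case, $g_*=h$, $d_k^*=0$ for $k<q-2$, and $|d_{q-2}^*|\asymp h^q$.

In each case $\sum_{2\le k\le q}|d_k^*|\asymp h^q$. So $g(h)=g_*$ has the required property.

Now let $g$ be arbitrary, and suppose that $\rho_n=o(m^q)$ along a subsequence. Then $g^2-g_*^2=d_2/\mu_2=o(m^q)$. It follows that $g\sim h$ and that $d_k-d_k^*=o(h^q)$ for each $k$. This contradicts $\sum|d_k^*|\asymp h^q$. Thus $\rho_n\ge cm^q$. Orthogonality of the Hermite polynomials now gives $\|\Pi\beta_n\|\asymp\rho_n$. □

**Proof of Theorem 2.** We first show that
$$\ell\ge c\,(V_n+\tau_n+m^{2q}),\tag{6.15}$$
and that the reverse inequality holds, with another constant, for a suitable $g=g(h)\asymp h$.

Consider $\hat\theta_n^{\rm N}$ with $q=2$. By Lemma 6, the quadratic form in (3.1) is positive on the compact set $\{\gamma,\eta\ge0,\ \gamma+\eta=1\}$. So it is of exact order $m^4$, and $\ell\asymp R_n$ for all bandwidths satisfying (A.4).

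The same holds for the form in (3.2) when $\bar\theta_n$ is the median. If $\eta>0$, the function $\gamma u_1-\eta u_2+\eta I_2\chi$ has a jump at zero and is not a multiple of $\psi$. If $\eta=0$, Lemma 6 applies.

For $\hat\theta_n^{\rm N}$ with $q>2$, formula (6.13) and Lemmas 5 and 7 give $\ell\asymp V_n+\tau_n+\rho_n^2$. Both claims then follow from Lemma 7.

The lower bounds follow from (6.15), because
$$\frac{\Lambda_n}{ng^3}+g^{2q}\ge\Big(\frac{\Lambda_n}n\Big)^{2q/(2q+3)}.$$
For the upper bounds take
$$\sigma=n^{-(2q+1)/(2q+3)},\qquad h=(\Lambda_n/n)^{1/(2q+3)},\tag{6.16}$$
with $g=h$ if $q=2$ and $g=g(h)$ otherwise. Then (A.4) holds. The terms $\tau_n\prec\sigma$ and the second summand of $V_n$, which is $\prec1/(nh)$, are of smaller order than $h^{2q}$. □

**Proof of Corollary 1.** The statement $c\ne0$ in Lemma 6 shows that the right-hand side of (3.3) is of exact order $R_n$. The smallest order of $R_n$ is $(\Lambda_n/n)^{4/7}$, attained at $h=g=(\Lambda_n/n)^{1/7}$. Both losses are $O(R_n)$. Together with Theorem 2, this gives (i), (ii) and the "if" part of (iii).

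Now let $f$ be normal or a secant power. Score-optimal bandwidths have $g=O((\Lambda_n/n)^{1/7})$. By (6.13), they give $\ell(\hat\theta_n^{\rm N})\ge cV_n\ge c(\Lambda_n/n)^{4/7}$. On the other hand, $h=n^{-1/11}$ and $g=g(h)$ give a loss $\prec n^{-8/11}+n^{-13/21}$, which is of smaller order. □

**Proof of Theorem 3.** Let $\Phi$ be the standard logistic distribution function, and put $T=\psi(x)=\tanh(x/2)$ and $s=\tanh(h/2)$. The addition formula for $\tanh$ gives
$$P_\pm:=\pm[\Phi(x\pm h)-\Phi(x)]=\frac{s(1-T^2)}{2(1\pm sT)}.$$
Since $(K_h^\circ*f)'=(P_+-P_-)/h^2$ and $L_h^\circ*f=(P_++P_-)/(2h)$, identity (5.1) follows. Other scales reduce to this one.

Fix an even $l\ge6$, and let $W$ be the triangular, uniform or standard normal density. We claim that some kernel satisfying (A.2) has the same moments as $W$ up to order $l$.

Truncating, normalizing and mollifying $W$ gives smooth symmetric compactly supported densities $W_j$. Their moments converge to those of $W$, and they stay bounded away from zero on $[-1/4,1/4]$. Let $\phi\ge0$ be a nonzero smooth even function supported in this interval. Add $\phi P_j$ to $W_j$, where the even polynomial $P_j$ of degree at most $l$ corrects the moments of orders $0,2,\dots,l$. The matrix of this linear system is a fixed nonsingular Gram matrix. Hence $P_j\to0$, and the sum is nonnegative for large $j$. This proves the claim.

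For normal $f$, match $K=L$ to the normal moments. Then $q>l$, and Theorem 2 applies.

For logistic $f$, match $K$ to $K^\circ$ and $L$ to $L^\circ$, and take $g=h$. All derivatives of $f$ are $O(f)$. By Taylor expansion and (5.1), $-\bar G'/\bar F=c_n\psi+O(h^l)$ uniformly, with $c_n\to1$. Use the choice (6.16) with $l$ in place of $q$. Lemma 5 and (6.13) give
$$\ell(\hat\theta_n^{\rm N})=O\big((\log n/n)^{2l/(2l+3)}\big).$$
In both cases it remains to take $l$ large. □

**Proof of Theorem 4.** As in the proof of Theorem 2, Lemma 6 and Theorem 1 give $\ell\asymp R_n$ for both estimates. By Lemma 1,
$$R_n\asymp g^4+h^4+\frac{x_n}{ng^3}+\frac1{nh}+x_n^{-\nu-2}\ \ge\ \Big(\frac{x_n}n\Big)^{4/7}+x_n^{-\nu-2}\ \ge\ n^{-4(\nu+2)/(7\nu+18)}.$$
This order is attained by $x_n=n^{4/(7\nu+18)}$ and $h=g=n^{-(\nu+2)/(7\nu+18)}$. With $\sigma=x_n^{-\nu-1}$, these choices satisfy (A.4). □
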